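# The Minimum Volume Annulus Beyond the Plane: Local Optima and Lower Bounds for Quantile Approximation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The annulus of least area around n points in the plane is the solution of a linear program. Mount, Netanyahu, Piatko, Silverman and Wu used this linear structure to compute quantile approximations of the minimum volume annulus in the plane, and asked what happens in higher dimensions. We show that the structure is lost in every dimension $d\ge3$, even without outliers. For fixed d, all annuli with $d+2$ boundary points can be larger than the optimum by an arbitrary factor, and the worst-case number of locally optimal volumes is $\Theta(n^{\lfloor d/2\rfloor+1})$. When d is part of the input, the exact problem is NP-hard. The Strong Exponential Time Hypothesis then excludes time $n^{\alpha d}$ for every $\alpha<1/3$, even with extra factors of $2^{\mathrm{poly}(d)}$ and a polynomial in the input size. For fixed d and a fixed quantile, an $\epsilon$-quantile approximation can still be computed in $O(n\log n+(1/\epsilon)^{O(d)})$ time. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(d)$.

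Keywords: Minimum volume annulus, robust estimation, quantile approximation, elemental subsets, lower bounds.

## 1. Introduction

An *annulus* in $R^d$ is the closed region between two concentric spheres. If its radii are $r\le R$, then its volume, in units of the unit ball, is $R^d-r^d$. Fitting a small annulus to most of a data set is a robust way of fitting a sphere to it.

**Problem definition:** *For n points P in $R^d$ and a quantile $0<q\le1$, a minimum volume annulus (MVA) is an annulus of least volume among those containing at least qn points of P. An $\epsilon$-quantile approximation is an annulus that is no larger than this and contains at least $(1-\epsilon)qn$ points.*

Mount et al. [17] gave a framework for quantile approximation that covers strips, ellipsoids and minimum width annuli in all fixed dimensions. It covers the MVA only in the plane, for two reasons.

- The area $R^2-r^2$ becomes linear when the points are lifted to a paraboloid, while $R^d-r^d$ does not.

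- Their exact algorithm for the minimum width annulus enumerates *elemental* annuli, those with $d+2$ data points on the boundary. They knew of no result that would justify this for the volume.

Their first open question is whether the planar result extends to $d>2$. We determine how much of it does. Most of our lower bounds hold already for $q=1$, where the strip, ball and ellipsoid estimators are convex programs. For a center c, put

$$R(c)=\max_{p\in P}|p-c|,\qquad r(c)=\min_{p\in P}|p-c|,\qquad \mathrm{vol}_P(c)=R(c)^d-r(c)^d,$$

and let $MVA(P)=\min_c \mathrm{vol}_P(c)$. A *locally optimal volume* is the value of $\mathrm{vol}_P$ at a local minimum. In the plane there is just one such value. It is determined by at most four of the points, and it can be found in linear time [16]. Our main result is that all of this fails from dimension three on.

**Theorem 1** *Fix $d\ge3$.*

*(a) For every n and B there is an n-point set in general position on which every elemental annulus has volume greater than $B\cdot MVA(P)$.*

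*(b) The largest number of distinct locally optimal volumes of an n-point set is $\Theta(n^{\lfloor d/2\rfloor+1})$. The lower bound holds for sets in general position.*

*(c) There are n-point sets P for which every subset A with $MVA(A)=MVA(P)$ has $n-O(1)$ points. An algebraic computation tree that decides whether $MVA(P)\ge V$ has depth $\Omega(n\log n)$.*

In the next theorem, d is part of the input and the coordinates are rationals of at most L bits. An algorithm need only report the volume of its annulus to within $2^{-L}$. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

**Theorem 2** *(a) Computing $MVA(P)$ is NP-hard. Under ETH, it cannot be done in time $f(d)\,n^{o(d)}L^{O(1)}$ for any computable f.*

*(b) Under SETH, it cannot be done in time $2^{d^c}(nL)^c\,n^{\alpha d}$ for any constants c and $\alpha<1/3$.*

The last theorem answers the question of Ref. [17]. Its upper bound needs only standard tools. The lower bound shows that the exponent has the right order.

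**Theorem 3** *For fixed $d\ge3$ and fixed $q\in(0,1]$, an $\epsilon$-quantile approximation of the MVA can be computed on a real RAM with constant-degree algebraic operations in time*

$$O\left(n\log n+(1/\epsilon)^{O(d)}\right).$$

*For every fixed rational $q\in(0,1]$, in the setting of Theorem 2 and with repeated points allowed, ETH excludes time $f(d)(nL)^{O(1)}(1/\epsilon)^{o(d)}$, and SETH excludes time $2^{d^c}(nL)^c(1/\epsilon)^{\alpha d}$ for $\alpha<1/3$.*

Section 2 reviews related work. Section 3 develops one construction from which most of the lower bounds follow, and Section 4 applies it to prove the theorems. The main geometric lemma is proved in Section 5. Section 6 lists what remains open.

## 2. Background and previous results

### 2.1. Enclosing annuli

Minimizing $R^2-r^2$ is a linear program in every dimension, and this is the "smallest annulus" computed by CGAL [6]. It is proportional to the volume only for $d=2$. For the width $R-r$, García-López, Ramos and Snoeyink [11] characterized the locally minimal annuli, and Chan [7] gave an exact $O(n^{\lfloor d/2\rfloor+1})$-time algorithm. For the least median of squares strip, Erickson, Har-Peled and Mount [10] proved conditional lower bounds, which depend on the presence of outliers. We know of no earlier lower bound for the minimum volume annulus.

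### 2.2. Concave minimization

Minimizing a quadratic function with one negative eigenvalue over a polytope is NP-hard, as shown by Pardalos and Vavasis [18]. Matsui [14] proved the same for a product of two linear functions. Amenta and Ziegler [2] constructed polytopes with very large planar shadows by means of deformed products. Closest to our combinatorial construction is the work of Bach, Disser, Huiberts and Mosis [3], who gave deformed products whose vertices all project to distinct points of a parabola. Lemma 2 below is a variant of this idea, with arbitrary digit sets and a test attached to each digit. What is specific to annuli is Lemma 1, which realizes such constructions by point sets with no loss of dimension.

### 2.3. Conditional lower bounds

ETH asserts that 3-SAT on N variables needs time $2^{\Omega(N)}$. SETH asserts that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta)N})$. Knauer, König and Werner [13] used ETH to exclude $n^{o(d)}$ time for maximizing the Euclidean norm over a polytope, an objective that is nonconvex in all d directions. The MVA has only one such direction. In Section 4.5 we pack bits by Chinese remaindering and then guess the value of a sum. This device comes from the reductions of Williams [21] and Chen [9] for orthogonal vectors.

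## 3. Generic Approach to Lower Bounds.

An *envelope* is the maximum of finitely many affine functions, called its *pieces*. A *saddle function* on $R^m$ is a function

$$\Phi(x)=h_1(x)+\cdots+h_K(x)-z(x)^2,$$

where the $h_j$ are envelopes and z is a linear form in which $x_1$ has coefficient 1. The number K can always be increased by adding envelopes equal to zero. Throughout, $Q=[-U,U]^m$ with $U\ge1$, and $Q/2$ is the concentric cube of half the size.

Our first lemma says that the volume of an annulus can imitate any saddle function, using one point per piece. We defer its proof to Section 5.

**Lemma 1** *Let $K\ge3$ and $d=m+K-2\ge3$. Let $\Phi$ be a saddle function on $R^m$ with K envelopes, and let $0<\eta<1$. Suppose that U, $1/\eta$ and the absolute values of all coefficients are at most $2^L$. Then there are a set $P\subset R^d$, a surjective linear map $c\mapsto x(c)$ from $R^d$ to $R^m$, and numbers $0<V_0<1$ and $\tau=2^{-\mathrm{poly}(d,L)}$, for which the function*

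$$F(c)=\frac{\mathrm{vol}_P(c)-V_0}{(d/2)\tau^2}$$

*has the following properties.*

*(i) If $x(c)\in Q$ then $F(c)\ge\min\{1,\Phi(x(c))-\eta\}$, and otherwise $F(c)\ge1$. Also, $F(c)\to\infty$ as $|c|\to\infty$.*

*(ii) For every $x\in Q/2$ there is a c with $x(c)=x$ and $F(c)\le\Phi(x)+\eta$.*

*These properties survive if every point is moved by at most $\tau^3$. The set P consists of one point for each piece and $2m+4d$ further points. The further points, $V_0$ and $\tau$ depend only on $d,m,L,U,z,\eta$. The point of a piece is obtained from that piece and these parameters by $O(d^2)$ arithmetic operations and one square root. For rational data, each point can be computed to within $\tau^3$ in time $\mathrm{poly}(d,L)$.*

We use saddle functions to make discrete choices. A *selection problem* has variables $x=(s,w)\in R^k\times R^{k'}$ and nonempty sets $S_1,\dots,S_k$ of integers in $(-U/2,U/2)$. For each j and each *digit* $a\in S_j$, it has an envelope $\psi_{j,a}(s,w)$ with at most four pieces, called a *test*. The cost of $\mathbf a=(a_1,\dots,a_k)\in S_1\times\cdots\times S_k$ and w is

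$$\Psi(\mathbf a,w)=\sum_{j=1}^k\psi_{j,a_j}(\mathbf a,w).$$

Let $\Gamma\ge1$ bound the absolute values of the tests on Q and their Lipschitz constants for the $\ell_1$ norm. Put $\lambda=1/(32U)$ and $\zeta=\lambda^{2k}/(16k\Gamma)$.

**Lemma 2** *There is a saddle function $\Phi$ with k envelopes and at most $8\sum_j|S_j|$ pieces that has the following property. If $(s,w)\in Q$, and $a_j$ is a digit of $S_j$ nearest to $s_j$ for each j, then*

$$\Phi(s,w)\ \ge\ \zeta\left(\Psi(\mathbf a,w)+\|s-\mathbf a\|_1\right),$$

*with equality if $s=\mathbf a$.*

**Proof.** Let $z=\sum_j\lambda^{j-1}s_j$ and $y_j=\sum_{l>j}\lambda^{l-j}s_l$. Then $|y_j|\le1/16$ on Q, and

$$z^2=\sum_j\lambda^{2j-2}(s_j^2+2s_jy_j).\tag{1}$$

For $a\in S_j$, let $\delta^+$ and $\delta^-$ be the distances from a to the next larger and the next smaller digit. If there is no such digit, use $4U$. Define affine functions and envelopes by

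$$g^\pm_{j,a}=2a(s_j+y_j)-a^2\pm\tfrac34\delta^\pm(s_j-a),\qquad h_j=\max_{a\in S_j,\ \pm}\left(\lambda^{2j-2}g^\pm_{j,a}+\zeta\psi_{j,a}\right).$$

With $e=s_j-a$ we have

$$g^\pm_{j,a}-(s_j^2+2s_jy_j)=e\left(\pm\tfrac34\delta^\pm-e-2y_j\right).\tag{2}$$

Suppose that a is nearest to $s_j$ and $e\ge0$. Then $e\le\delta^+/2$, so (2) with the plus sign is at least $e(\delta^+/4-1/8)\ge e/8$. The case $e\le0$ is symmetric. By (1),

$$\Phi(s,w)\ \ge\ \frac{\lambda^{2k}}8\|s-\mathbf a\|_1+\zeta\sum_j\psi_{j,a_j}(s,w).$$

Replacing s by $\mathbf a$ in the tests changes the last term by at most $\zeta k\Gamma\|s-\mathbf a\|_1=\lambda^{2k}\|s-\mathbf a\|_1/16$. This proves the inequality.

Now let $s=\mathbf a$. For $a=a_j$, the expression (2) vanishes. For any other digit a, either $e\ge\delta^+$ or $e\le-1$. In both cases (2) with the plus sign is at most $-1/8$, and the same holds for the minus sign by symmetry. Since $\lambda^{2k}/8\ge2\zeta\Gamma$, the maximum defining $h_j$ is attained at $a_j$. Equality follows from (1). □

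Combining the two lemmas gives a reduction.

**Lemma 3** *Consider a selection problem with rational data and $k\ge3$, and a rational $0<\gamma\le1$. Suppose that either $\Psi=0$ at some $(\mathbf a,w)\in Q/2$, or $\Psi\ge\gamma$ at all $(\mathbf a,w)\in Q$. Let $d=2k+k'-2$. In polynomial time we can construct a set P of $O(d+\sum_j|S_j|)$ points in $R^d$ and a number $V<2$, with L-bit rational entries, such that $MVA(P)<V-2^{-L}$ in the first case and $MVA(P)>V+2^{-L}$ in the second. Here L is polynomial in d and in the largest bit length of a number in the data.*

**Proof.** Apply Lemma 1 to the function of Lemma 2, with $m=k+k'$, $K=k$ and $\eta=\zeta\gamma/4$. In the first case $\min F\le\eta$, and in the second $\min F\ge3\eta$. Round the points to within $\tau^3$. Let V be a sufficiently precise rational approximation of $V_0+d\tau^2\eta$, which corresponds to $F=2\eta$. □

## 4. Applications

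Sections 4.1–4.3 prove Theorem 1, Sections 4.4 and 4.5 prove Theorem 2, and Section 4.6 proves Theorem 3.

### 4.1. Elemental subsets.

For small $\sigma>0$ and $i=1,\dots,n$, let $p_i$ be any point within $\sigma^2$ of

$$(i,\ \sigma i^3,\ \sigma i^4,\ \dots,\ \sigma i^{d+1}).$$

We can choose these points in general position. A ball of radius n contains them all, so $MVA(P)\le n^d$.

Consider an elemental annulus and $d+2$ points on its boundary. Evaluate the functions $1,x_1,x_2/\sigma,\dots,x_d/\sigma,|x|^2$ at these points. As $\sigma\to0$, the resulting vectors tend to the values of $1,i,i^3,\dots,i^{d+1},i^2$ at $d+2$ distinct integers, and these limits are linearly independent. Hence the last vector stays at sup-norm distance at least some $g>0$ from the span of the others. Here g does not depend on $\sigma$ or on the choice of the points. Since $|x|^2-2x\cdot c+|c|^2$ lies in $[r^2,R^2]$ at all $d+2$ points, we get $R^2-r^2\ge g$.

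Since $d+2\ge5$, three of the points lie on one of the two spheres. They converge to three distinct collinear points, so $R\to\infty$. Therefore

$$R^d-r^d\ \ge\ R^{d-2}(R^2-r^2)\ \to\ \infty .$$

This proves Theorem 1(a). It also shows that on these sets no elemental annulus is a quantile approximation, whatever q and $\epsilon$ are.

### 4.2. Locally optimal volumes.

We begin with the lower bound. Let $k=\lfloor d/2\rfloor+1$, $k'=0$, $S_j=\{1,\dots,\nu\}$ and $U=2\nu+1$. Take the constant tests $\psi_{j,a}=a\nu^{j-1}$. The $\nu^k$ costs $\Psi(\mathbf a)$ are distinct integers, and $\zeta\Psi(\mathbf a)\le1/16$. Apply Lemma 2, and then Lemma 1 with $\eta=\zeta/10$ and

$$K=d+2-k=\lceil d/2\rceil+1\ \ge\ \max\{k,3\}.$$

This gives $O(\nu)$ points, which we may perturb into general position. By repeating pieces we can make their number exactly n, with $\nu=\Omega(n)$.

For each $\mathbf a$, consider the closed set

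$$C_{\mathbf a}=\{c:\|x(c)-\mathbf a\|_\infty\le1/4\}.$$

Since F tends to infinity, it attains a minimum on $C_{\mathbf a}$. By (i) and (ii), this minimum is within $\eta$ of $\zeta\Psi(\mathbf a)$. On the boundary of $C_{\mathbf a}$,

$$F\ \ge\ \zeta\Psi(\mathbf a)+\zeta/4-\eta\ >\ \zeta\Psi(\mathbf a)+\eta .$$

So the minimum is attained in the interior, and is a local minimum of F. These $\nu^k$ values are distinct because $2\eta<\zeta$.

For the upper bound, consider the polyhedron

$$\Pi=\{(c,a,b)\in R^{d+2}:\ a\le|p|^2-2p\cdot c\le b\ \text{ for all }p\in P\}$$

and the function

$$G(c,a,b)=(|c|^2+b)^{d/2}-(|c|^2+a)^{d/2},$$

defined on the set $\mathcal D$ where both bases are nonnegative. On $\Pi\cap\mathcal D$ we have $G\ge\mathrm{vol}_P(c)$, with equality when a is maximal and b is minimal. A local minimum of $\mathrm{vol}_P$ thus gives a local minimum of G on $\Pi\cap\mathcal D$. This is also a local minimum on $E\cap\mathcal D$, where E is the affine hull of the face that contains the point in its relative interior.

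The local minimum values of G on $E\cap\mathcal D$ form a countable set, since each is the minimum over some ball with rational center and radius. By quantifier elimination [4], they also form a semialgebraic set whose complexity is bounded in terms of d. Hence there are $O(1)$ of them. By the upper bound theorem [15], $\Pi$ has $O(n^{\lfloor(d+2)/2\rfloor})$ faces. This proves Theorem 1(b).

**Remark:** Triangulating $\Pi$ and minimizing G on each simplex computes $MVA(P)$ in $O(n^{\lfloor d/2\rfloor+1})$ time for fixed d, as in Chan's algorithm for the width [7].

### 4.3. Small subsets and computation trees.

For $n\ge2$ and $t\in[0,n]^n$, take $m=1$, $U=2n$, $z=s$, and

$$h_1(s)=\max_i\,(2t_is-t_i^2),\qquad h_2(s)=4U\max\{0,-s,s-n\}.$$

Then $\Phi(s)=h_2(s)-\min_i(s-t_i)^2$, and its minimum over Q is attained in $[0,n]$. This minimum equals $-\Delta(t)^2$, where $\Delta(t)$ is the largest distance from a point of $[0,n]$ to the set $\{t_1,\dots,t_n\}$. Apply Lemma 1 with $K=d+1$, $\eta=1/(8n)$ and a value of L that serves for all t. We get a set $P(t)$ of $n+O(1)$ points with $|\min F+\Delta(t)^2|\le\eta$.

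If t is a permutation of $(\frac12,\frac32,\dots,n-\frac12)$, then $\Delta=1/2$. Deleting any $t_i$ makes $\Delta\ge1$. So deleting the corresponding point of $P(t)$ strictly decreases the optimal volume. Since $MVA$ is monotone under inclusion, a subset with the same optimum must keep all n of these points.

If two of the $t_i$ coincide, then $\Delta\ge n/(2n-2)$, and so $\Delta^2\ge1/4+1/(2n)$. Consider the set of all $t\in[0,n]^n$ with $\min F\ge-1/4-1/(4n)$. It contains the $n!$ permutations above, and no vector with two equal coordinates. It therefore has at least $n!$ connected components. By Ben-Or's theorem [5], an algebraic computation tree for this set has depth $\Omega(n\log n)$, even if square roots are allowed. Since $P(t)$ is built with $O(n)$ operations, Theorem 1(c) follows.

### 4.4. Subset Sum and k-SUM.

Suppose we are given sets $S_1,\dots,S_k$ of integers, with $k\ge3$, and a target T. We must decide whether $a_1+\cdots+a_k=T$ for some $a_j\in S_j$. Take $k'=0$ and $\psi_{1,a}=|s_1+\cdots+s_k-T|$, and let all other tests be zero. Lemma 3 with $\gamma=1$ reduces the question to an MVA instance in dimension $2k-2$.

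With $|S_j|=2$ this is Subset Sum, so the MVA problem is NP-hard. With $|S_j|=n$ it is k-SUM. Pătraşcu and Williams [19] showed that under ETH, k-SUM on integers of $O(k\log n)$ bits cannot be solved in time $f(k)n^{o(k)}$. This proves Theorem 2(a).

In particular, the MVA problem is 3SUM-hard in $R^4$. We infer no quadratic bound from this, since 3SUM now has a truly subquadratic algorithm [1].

### 4.5. Satisfiability.

Suppose that $MVA(P)$ can be computed in time $2^{d^c}(nL)^cn^{\alpha d}$, where $0<\alpha<1/3$. Choose $\delta>0$ with $3\alpha+2\delta<1$. For every fixed $\kappa$, we will solve $\kappa$-SAT in time $2^{(3\alpha+2\delta+o(1))N}$, contradicting SETH.

By the sparsification lemma [12], the input is a disjunction of at most $2^{\delta N}$ formulas in $\kappa$-CNF, each with $O(N)$ clauses. They can be listed in time $2^{\delta N}N^{O(1)}$. In each of them we try all values of the $\lfloor\delta N\rfloor$ most frequent variables. This leaves at most $2^{2\delta N}$ formulas, in which every variable occurs in at most $\Delta=\Delta(\kappa,\delta)$ clauses. Consider one of them. We may assume that no clause is empty or repeats a variable.

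Color the variables greedily with $D=\kappa\Delta$ colors, so that the variables of each clause have different colors. Let $b=\lceil N/\log^2N\rceil$. Cut each color class into *blocks* of at most b variables, and number the blocks in order of color. After adding empty blocks, we have $k=\lceil\log^2N\rceil+D$ blocks, and $kb=N+o(N)$. The digits of $S_j$ index the assignments to block j, so $|S_j|\le2^b$.

Give each clause C a prime $p_C$ that exceeds the number of clauses, in such a way that clauses meeting a common block get different primes. Greedily, $\kappa\Delta b$ primes suffice, all at most $N^2$ when N is large. Their product M is $2^{O(b\log N)}$.

For each block j and assignment a, the Chinese remainder theorem gives an affine function $\ell_{j,a}(w_1,\dots,w_{j-1})$ with integer coefficients in $[0,M)$ and the following residues. For each clause C that meets block j,

$$\ell_{j,a}\equiv\begin{cases}0&\text{if }a\text{ satisfies }C,\\ 1&\text{if it does not, and }j\text{ is the first block of }C,\\ w_l&\text{if it does not, and }l\text{ is the preceding block of }C\end{cases}\pmod{p_C}.$$

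Modulo the other primes, $\ell_{j,a}$ is zero. Similarly, define $\ell_*(w)=\sum_jc_jw_j$ with $c_j\in[0,M)$. Here $c_j\equiv1\pmod{p_C}$ for each clause C whose last block is j, and $c_j\equiv0$ modulo the other primes.

A full assignment $\mathbf a$ determines integers $w^{\mathbf a}_1,\dots,w^{\mathbf a}_k$ through the recurrence $w_j=\ell_{j,a_j}(w)$.

**Claim 1** *The assignment $\mathbf a$ satisfies the formula if and only if M divides $\ell_*(w^{\mathbf a})$. Moreover, $\ell_*(w^{\mathbf a})$ and all the $w_j^{\mathbf a}$ lie in $[0,Z]$, where $Z=((k+1)M)^{D+1}=2^{o(N)}$.*

**Proof.** Let C meet block j. By induction along the blocks of C, the residue of $w^{\mathbf a}_j$ modulo $p_C$ is 1 if no block up to j satisfies C, and is 0 otherwise. So modulo each of our primes p, the number $\ell_*(w^{\mathbf a})$ counts the unsatisfied clauses with $p_C=p$. This count is less than p, which gives the first assertion.

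The function $\ell_{j,a}$ involves only blocks of smaller color than block j. Hence $w_j^{\mathbf a}\le((k+1)M)^i$ for a block of color i, and the bound Z follows. Finally, $\log Z=O(b\log N)=o(N)$. □

For each multiple T of M in $[0,Z]$, form a selection problem with $k'=k$ and $U=2Z+2^{b+2}$. Its tests are $\psi_{j,a}=|w_j-\ell_{j,a}(w)|$, with $|\ell_*(w)-T|$ added when $j=k$. If $\ell_*(w^{\mathbf a})=T$ for some $\mathbf a$, then $\Psi(\mathbf a,w^{\mathbf a})=0$, and this point lies in $Q/2$.

Otherwise, take any $\mathbf a$ and w, and put $e_j=w_j-\ell_{j,a_j}(w)$. We have

$$|w_j-w_j^{\mathbf a}|\le|e_j|+M\sum_{l<j}|w_l-w_l^{\mathbf a}|,$$

and so $\|w-w^{\mathbf a}\|_1\le(1+M)^k\sum_j|e_j|$. It follows that

$$1\le|\ell_*(w^{\mathbf a})-T|\le|\ell_*(w)-T|+(1+M)^{k+1}\sum_j|e_j|\le(1+M)^{k+1}\,\Psi(\mathbf a,w).$$

Thus Lemma 3 applies with $\gamma=(1+M)^{-k-1}$. It gives an instance with $d=3k-2$, $n=O(k2^b)$ and $L=N^{O(1)}$. Since $d=O(\log^2N)$, the assumed algorithm solves it in time

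$$2^{3\alpha kb+o(N)}=2^{3\alpha N+o(N)}.$$

There are $2^{o(N)}$ targets T for each of at most $2^{2\delta N}$ formulas. This proves Theorem 2(b).

### 4.6. Quantile approximation.

We first give the algorithm. Recall that a subset is a $(1/t)$-approximation if it estimates the fraction of points in every annulus to within $1/t$. Let $t=4/(q\epsilon)$.

(1) Lift the points to the paraboloid in $R^{d+1}$, where annuli become strips. Lemma 1 of Ref. [17] gives a $(1/t)$-approximation of size $t^{O(d)}$ in $O(n\log n)$ time.

(2) Compute a $(1/t)$-approximation A of that subset, of size $O(t^2\log t)$. The algorithm of Chazelle and Matoušek [8] does this in time $t^{O(d)}$ per point.

(3) Return a smallest annulus that contains a fraction $q(1-\epsilon/2)$ of A.

The set A is a $(q\epsilon/2)$-approximation of P. So the optimal annulus for P is a candidate in Step (3), and the annulus returned contains a fraction $q(1-\epsilon)$ of P, as in Lemma 2 of Ref. [17].

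The minimum in Step (3) exists. Indeed, for each subset the linear program for $R^2-r^2$ attains its optimum. If that optimum is zero, so is the volume. If it is positive, the volume tends to infinity with the center.

To find the minimum, triangulate the arrangement of the $2|A|$ hyperplanes $a=|p|^2-2p\cdot c$ and $b=|p|^2-2p\cdot c$ in $R^{d+2}$. Consider the simplices, of all dimensions, whose annuli contain enough points. On the closure of each one, minimize the function G of Section 4.2 within $\mathcal D$. Each minimization is a semialgebraic problem of constant size. Step (3) therefore takes $|A|^{O(d)}=t^{O(d)}$ time.

For the lower bounds, take an n-point instance $(P,V)$ from Lemma 3. Let $\mu$ be $2d+1$ times the numerator of q. Repeat each point $\mu$ times. Then add the outliers $o_i=2d\,(i,i^2,\dots,i^d)$, for $i=1,2,\dots$, until there are $n'=\mu n/q$ points.

**Claim 2** *An annulus of volume at most 2 contains at most $2d$ outliers.*

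**Proof.** The function $|o_i-c|^2-r^2$ is a polynomial in i of degree $2d$ with leading coefficient $4d^2$. Suppose that it lies in $[0,R^2-r^2]$ at $2d+1$ distinct integers. Its divided difference at these integers equals $4d^2$, and is at most $(2d+1)(R^2-r^2)$. So $R^2-r^2>2$, and $R^d-r^d\ge(R^2-r^2)^{d/2}>2$. □

An annulus of volume at most 2 that contains $qn'=\mu n$ points must therefore enclose all of P. Conversely, an annulus that encloses P contains at least $\mu n$ points. For $\epsilon=1/(2n')$, a quantile approximation contains at least $qn'$ points, so its volume tells us whether $MVA(P)<V$. Since $1/\epsilon=O(dn)$, the lower bounds of Theorem 3 follow from the reductions in Sections 4.4 and 4.5.

## 5. Proof of Lemma 1

We start with K points for which the origin is a saddle point of the volume, with exactly one descending direction. We then replace the j-th point by a small cluster that encodes $h_j$.

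**The base points.** Write a center as $c=(\xi,y)\in R^m\times R^{K-2}$. Let $v_1,\dots,v_{K-1}$ be unit vectors that form a regular simplex centered at the origin of $R^{K-2}$. Put

$$\rho=(3/4)^{1/(d-2)},\qquad \beta=\tfrac{3\sqrt3}{8}\rho,\qquad \beta'=\sqrt{1-\beta^2},\qquad V_0=1-\rho^d .$$

Note that $3/4\le\rho<1$ and $\beta'>3/4$. The base points are

$$u_j=(\beta e_1,\ \beta'v_j)\quad(j<K),\qquad u_K=\rho\left(\tfrac{\sqrt3}2e_1,\ \tfrac12v_1\right).$$

The first $K-1$ have norm 1, and the last has norm $\rho$. Let $\kappa=3\rho/(8\beta')<1/2$. Give them the weights

$$\omega_1=\kappa+\frac{1-\kappa}{K-1},\qquad \omega_j=\frac{1-\kappa}{K-1}\quad(1<j<K),\qquad \omega_K=\tfrac34 .$$

All weights are at least $1/(2K)$, and

$$\sum_{j<K}\omega_j=1,\qquad \sum_{j<K}\omega_ju_j=\tfrac34u_K.\tag{3}$$

The curvature in the descending direction will be governed by

$$\chi=\tfrac9{16}(d-2)(1-\rho^d)-\tfrac14 .$$

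For $d=3$ we have $\chi=77/1024$. For $d\ge4$ we have $\rho^d<3/4$, so $\chi>1/32$. This is the step that fails in the plane.

**The parameters.** Choose $0<\theta\le1$ with $\theta^2mU^2\le\eta$. Define an invertible linear map T and the map $x(c)$ by

$$Tx=\left(z(x)/\sqrt\chi,\ \theta x_2,\ \dots,\ \theta x_m\right),\qquad x(c)=T^{-1}\xi/\tau .$$

Let $B\ge1+\max_{x\in Q}|Tx|$ and $W=12B\sqrt d$. Choose M, in terms of m, U and L only, so that $|h_j(x)|\le M\max\{1,\|x\|_\infty/U\}$ for all j and x. Put $H=2(KM+\chi W^2+2)$, and add to $h_1$ the $2m$ pieces

$$H\left(\pm2x_i/U-3/2\right),\qquad i=1,\dots,m .$$

This does not decrease $\Phi$ anywhere, and does not change it on $Q/2$. Outside Q, the largest new piece is at least $H\|x\|_\infty/(2U)$. Hence the modified function satisfies

$$\Phi(x)\ge2\qquad\text{if }x\notin Q\text{ and }z(x)^2\le\chi W^2.\tag{4}$$

It suffices to prove (i) and (ii) for the modified function.

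The quantities chosen so far, and the entries of $T^{-1}$, can all be bounded by $2^{\mathrm{poly}(d,L)}$. For the rest of the proof, $O(\cdot)$ hides factors of this size that do not depend on $\tau$. We take $\tau=2^{-\mathrm{poly}(d,L)}$ small enough in relation to these factors and to $\eta$.

**The points.** Let $\varsigma_j=1$ for $j<K$, and let $\varsigma_K=-1$. For a piece $\varphi(x)=\varphi_0+g\cdot x$ of $h_j$, we obtain a point p from $u_j$ in two steps.

(1) Add $-\varsigma_j\tau\,T^{-\top}g/(2\omega_j)$ to the first m coordinates.

(2) Multiply the last $K-2$ coordinates by the positive factor that makes $|p|^2=|u_j|^2+\varsigma_j\tau^2\varphi_0/\omega_j$.

The last $K-2$ coordinates of $u_j$ have norm at least $3/8$, so this factor exists and is $1+O(\tau)$. Expanding $|p|^2-2p\cdot c+|c|^2$ gives

$$|p-c|^2=|u_j-c|^2+\varsigma_j\tau^2\varphi(x(c))/\omega_j+O(\tau|y|).\tag{5}$$

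We call these points the j-th *cluster*. We also add the $4d$ *anchors*

$$\pm(1-3B\tau)e_i,\qquad \pm(\rho+3B\tau)e_i,\qquad i=1,\dots,d.$$

Finally, each point may be moved by at most $\tau^3$. The claims about the number of points and their computation are clear from the construction.

**Distant centers.** Suppose that $|c|>W\tau$, so that $\gamma=\|c\|_\infty>12B\tau$. Consider the anchors on a coordinate axis where this norm is attained. The outer anchor on the far side and the inner anchor on the near side give

$$R(c)^2-|c|^2\ \ge\ (1-3B\tau)^2+2(1-3B\tau)\gamma-O(\tau^3)(1+\gamma)\ \ge\ 1+6B\tau,$$

$$r(c)^2-|c|^2\ \le\ (\rho+3B\tau)^2-2\rho\gamma+O(\tau^3)(1+\gamma)\ \le\ \rho^2 .$$

Therefore

$$\mathrm{vol}_P(c)\ \ge\ (1+6B\tau+|c|^2)^{d/2}-(\rho^2+|c|^2)^{d/2}.$$

Since $d>2$, the right side increases with $|c|$ and tends to infinity. It is at least $V_0+3dB\tau$. So $F(c)\ge1$, and (i) holds for these centers.

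**Nearby centers.** Now let $|c|\le W\tau$, and write $x=x(c)$. Then $x=O(1)$ and $z(x)^2\le\chi W^2$. Define

$$X_j=|u_j-c|^2-1+\tau^2h_j(x)/\omega_j\quad(j<K),\qquad X=\max_{j<K}X_j,$$

$$Y=|u_K-c|^2-\rho^2-\tau^2h_K(x)/\omega_K .$$

Let E stand for any term of size $O(\tau|y|+\tau^3)$. By (5), the largest squared distance from c to the first $K-1$ clusters is $1+X+E$. The smallest squared distance from c to the last cluster is $\rho^2+Y+E$. Hence

$$\mathrm{vol}_P(c)\ \ge\ (1+X)^{d/2}-(\rho^2+Y)^{d/2}+E,\tag{6}$$

with equality if these clusters determine $R(c)$ and $r(c)$.

Both X and Y are $O(\tau)$. Since $\rho^{d-2}=3/4$, Taylor expansion shows that the right side of (6) equals

$$V_0+\frac d2\left[X-\tfrac34Y+\frac{d-2}4\left(X^2-\frac{3Y^2}{4\rho^2}\right)\right]+E .$$

For the linear part, put $\sigma=X-\sum_{j<K}\omega_jX_j\ge0$. By (3),

$$X-\tfrac34Y=\sigma+\tfrac14|c|^2+\tau^2\sum_{j=1}^Kh_j(x).$$

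For the quadratic part, note that $X=-2\beta\xi_1+O(|y|+\tau^2)$ and $Y=-\sqrt3\rho\,\xi_1+O(|y|+\tau^2)$. Using $\rho^d=\frac34\rho^2$, we get

$$\frac{d-2}4\left(X^2-\frac{3Y^2}{4\rho^2}\right)=-\tfrac9{16}(d-2)(1-\rho^d)\,\xi_1^2+E=-\left(\chi+\tfrac14\right)\xi_1^2+E .$$

Now $\chi\xi_1^2=\tau^2z(x)^2$, and $|y|^2$ can be absorbed into E. So (6) becomes

$$\tau^2F(c)\ \ge\ \tau^2\Phi(x)+\sigma+\tfrac14\sum_{i\ge2}\xi_i^2+E,\tag{7}$$

with equality under the same condition.

**Property (i).** Apart from a term common to all j, we have $X_j=-2\beta'v_j\cdot y+O(\tau^2)$. The numbers $v_j\cdot y$ sum to zero, and their squares sum to $\frac{K-1}{K-2}|y|^2$. So the largest and the smallest of them differ by at least $|y|/\sqrt{K-2}$. It follows that

$$\sigma\ \ge\ \frac1{2K}\left(\max_jX_j-\min_jX_j\right)\ \ge\ \frac{|y|}{K^2}-O(\tau^2).$$

Thus $|E|\le O(\tau)\sigma+O(\tau^3)\le\sigma+O(\tau^3)$. By (7),

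$$F(c)\ \ge\ \Phi(x)-O(\tau)\ \ge\ \Phi(x)-\eta .$$

Together with (4), this proves (i).

**Property (ii).** Given $x\in Q/2$, put $\xi=\tau Tx$. The conditions $X_1=\cdots=X_{K-1}$ form a nonsingular linear system in y, whose solution is $y=O(\tau^2)$. For this center we have $\sigma=0$, $E=O(\tau^3)$ and $|c|\le B\tau$.

The distances from c to the anchors lie between $\rho+2B\tau-\tau^3$ and $1-2B\tau+\tau^3$. The first $K-1$ clusters are at distance $1+O(\tau)$, and contain a point at distance at least $1-B\tau-O(\tau^2)$. The last cluster is at distance $\rho+O(\tau)$, and contains a point at distance at most $\rho+B\tau+O(\tau^2)$. So the clusters determine both radii, and equality holds in (7). Since $\sum_{i\ge2}\xi_i^2\le\tau^2\theta^2mU^2\le\tau^2\eta$, we conclude that

$$F(c)\ \le\ \Phi(x)+\eta/4+O(\tau)\ \le\ \Phi(x)+\eta .$$

This proves (ii), and with it the lemma. □

## 6. Discussion

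Quantile approximation of the minimum volume annulus extends to all fixed dimensions, but the planar reasons for it do not. For $d\ge3$, elemental subsets can fail, and the number of locally optimal volumes can be as large as the upper bound theorem permits. Our hard instances have very small gaps. They apply to quantile approximation because it allows no excess volume, and they say nothing about approximating the volume within a constant factor. We leave three questions.

1. For $q=1$, enumeration has exponent about $d/2$, while our SETH bound has exponent $d/3$. Which is correct? Our reduction spends two dimensions on each choice, and a third on the number computed from it.

2. The SETH bound lets d grow slowly with n. Does it hold for all large fixed d? The number-field encodings of Saha, Xu and Ye [20] may be able to replace the Chinese remainder theorem in Section 4.5.

3. In $R^3$, the complexity of computing $MVA(P)$ lies between $\Omega(n\log n)$ and $O(n^2)$. Can the optimum be found in subquadratic time, although there may be $\Theta(n^2)$ locally optimal volumes?
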